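# Rotary Attention Beyond Its Base: The Resolution Law and the Exponential Horizon of RoPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an attention head with rotary position embeddings (RoPE) can single out a position when its query and key are unrestricted. Let $d$ be the head dimension, $b$ the base and $\Phi=d/(2\ln b)$. Let $\varrho$ be the best ratio of the logit at offset zero to the largest absolute logit on $[\Delta_0,L]$. For all large $\Phi$ outside a set of finite measure, and for $d^{100}\le L\le e^{d/240}$, we prove
$$1-\frac1\varrho\asymp\frac{\ln\Phi}{\ln\Phi+\ln B},\qquad B=\frac{\ln 2L}{\ln 2\Delta_0},$$
with absolute constants. This refutes and replaces a scaling conjecture of Herter.

For almost every *fixed* base, standard RoPE therefore isolates one token with a constant margin in a context exponentially long in $d$. No frequency schedule reaches beyond $e^{O(d)}$. The main ingredient is an arithmetic theorem: for most ratios $\lambda$ near 1 and *every* $\xi\ge1$, a positive proportion of the first $O(1/\ln\lambda+\ln\xi)$ terms of $\xi\lambda^j$ are a constant distance from the integers. This number of terms is optimal. The classical Erdős–Kahane argument needs the product of the two quantities in place of their sum.

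## 1 Introduction

As a function of the offset $\Delta$, the logit of a rotary head [18] is
$$f(\Delta)=\sum_{j=0}^{m-1}\operatorname{Re}\big(c_je^{\mathrm i\theta_j\Delta}\big),\qquad \theta_j=b^{-j/m}=e^{-j/\Phi},\qquad m=d/2, \tag{1}$$
where the query and key determine the $c_j\in\mathbb C$. The usual argument that $b$ must grow with the context length [14] examines one such function, the one with equal coefficients. A trained head is free to use any other.

Herter [9] posed the extremal problem over all coefficients and called its value $\varrho$ the *selectivity*. He conjectured that $\ln\varrho\asymp\Phi\,g(L/\Delta_0)$ for some function $g$, and asked whether a non-geometric schedule can do better at the same head dimension.

A lower bound for $\varrho$ must show that the phases $\theta_j\Delta$ never realign anywhere in the window. For independent random frequencies this is a union bound. The geometric ladder has only one parameter, and the classical methods reach $L=b^{O(1)}$ (Erdős–Kahane) or $\ln L\asymp(\ln\Phi)^{3/2}$ (Vinogradov). We need $\ln L\asymp d$.

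**Contributions.**

1. **No early recurrence** (Theorem 5.2). For most $\Phi$, a ladder of $N\ge\Phi/2$ frequencies cannot realign, once its phases have spread, before an offset exponential in $N$.
2. **The resolution law** (Theorem 6.3). We determine $1-1/\varrho$ up to absolute constants. The upper bound holds for every $\Phi\ge2$. The window enters through $\ln 2L/\ln 2\Delta_0$, so no law in terms of $L/\Delta_0$ is possible.
3. **An exponential horizon at fixed base** (Section 7). Almost every base supports context $e^{d/240}$ for large $d$. Up to the constant in the exponent, this is optimal among all schedules.
4. **A separation between schedules** (Section 7). Under the rule $b\ge L$, selectivity 5 costs the geometric ladder $d\ge(\ln L)^{2-o(1)}$. Random frequencies need only $d=O(\ln L)$.

## 2 Setup

Throughout, $b\ge2$ and $1\le\Delta_0<L$. The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $\|x\|$ for the distance from $x$ to the nearest integer, $e(x)=e^{2\pi\mathrm ix}$, and $|V|$ for Lebesgue measure.

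**Definition 2.1 (Selectivity and contrast).** Following [9], put
$$\varrho=\sup\{f(0): f\text{ of the form (1)},\ |f|\le1\text{ on }[\Delta_0,L]\}.$$
The *contrast* is $\Gamma=1-1/\varrho$, and the *depth* of the window is $B=\ln(2L)/\ln(2\Delta_0)$.

Thus $\Gamma$ is the largest possible gap between a peak of height one and its sidelobes. All $m$ frequencies are retained, including those that barely rotate on the window.

**Quoted results.** We use three.

*Erdélyi's inequalities* [6, Theorems 2.3 and 9.1, rescaled]. Let $g(s)=\sum_{j=1}^na_je^{\mathrm i\omega_js}$ with real $\omega_j$. With suprema over $[0,L]$,
$$\|g\|_\infty^2\le\frac{\pi^2n^2}{4L}\int_0^L|g|^2,\qquad \|g'\|_\infty\le C\Big(\frac{n^{5/2}}L+\sqrt n\max_j|\omega_j|\Big)\|g\|_\infty. \tag{2}$$

*Dobrowolski's bound* [4]. Let $F\in\mathbb Z[z]$ be irreducible of degree at most $n$, where $n\ge3$, with a root that is neither zero nor a root of unity. Then its Mahler measure satisfies $\ln M(F)\ge c(\ln n)^{-3}$.

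*Vinogradov's estimate* [10, Theorem 8.25]. Let $M\ge2$, $\zeta\ge M^4$ and $\alpha\ge1$. Suppose a smooth real function $h$ satisfies $\alpha^{-j^3}\zeta\le x^j|h^{(j)}(x)|/j!\le\alpha^{j^3}\zeta$ on $[M,2M]$ for all $j\ge1$. Then
$$\Big|\sum_{M\le x<2M}e(h(x))\Big|\le C\alpha M\exp\big(-c(\ln M)^3/(\ln\zeta)^2\big). \tag{3}$$

## 3 Power Sums Across Scales

Sections 4 and 5 use the same strategy. We suppose that many parameters each carry an exceptional object, add a few of these objects together, and obtain more distinct sums than there is room for. The following lemma chooses the summands. Its constants must be explicit, since $k$ will grow in Section 4.

**Lemma 3.1 (Separated power sums).** *Let $A\ge2$ and $k,\ell\ge1$ be integers, let $K\ge1$, and let $k_0,\dots,k_{\ell-1}\in\{0,\dots,k\}$. Put $\rho_l=\rho_0A^{-l}$. Let $V$ be a measurable subset of an interval of length $\rho_0$, with $|V|\ge\beta\rho_0>0$. Then there are $v\in V$ and nonempty finite families $\mathcal T_l$ of $k_l$-tuples from $V\cap[v-\rho_l,v+\rho_l]$ with the following properties.*

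*(i) Write $p_i(\mathbf w)=\sum_s(w_s-v)^i$. For distinct $\mathbf w,\mathbf w'\in\mathcal T_l$ there is $1\le i\le k_l$ with $|p_i(\mathbf w)-p_i(\mathbf w')|>K\rho_{l+1}^i$.*

*(ii) We have*
$$\sum_l\ln\#\mathcal T_l\ \ge\ \sum_l\frac{k_l(k_l+1)}2\ln A-k^3\ln\frac1\beta-C\ell k^2\ln(2kK).$$

*Proof.* For each $l\ge0$, cut the interval into $A^l$ equal cells, called the cells of level $l$. For $v\in V$, consider the $A^k$ cells of level $l+k$ inside the level-$l$ cell of $v$. Let $\beta_l(v)$ be the proportion of them that meet $V$.

Take $v$ uniformly at random in $V$, and let $H_l$ be the entropy of its level-$l$ cell. Then $e_l=l\ln A-H_l$ lies in $[0,\ln(1/\beta)]$. Conditional entropy is at most the logarithm of the size of the support, so $\mathbb E\ln(1/\beta_l)\le e_{l+k}-e_l$. Summing over $l<\ell$, we can fix $v\in V$ with
$$\sum_l\ln(1/\beta_l)\le k\ln(1/\beta). \tag{4}$$

Let $\mathcal T_l$ be a maximal family satisfying (i). If $k_l=0$, it consists of the empty tuple. Otherwise put $j=k_l$. Let $W\subset[-1,1]$ be the union of the cells counted by $\beta_l$, in the coordinate $u=(w-v)/\rho_l$, so that $|W|=\beta_l$.

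The map $p(\mathbf u)=(\sum_su_s^i)_{1\le i\le j}$ is at most $j!$-to-one, and its Jacobian has modulus $j!\prod_{s<s'}|u_s-u_{s'}|$. Choose the $u_s$ in turn at mutual distance at least $\beta_l/4k$. Each choice has measure at least $\beta_l/2$ available, so
$$|p(W^j)|\ge(\beta_l/2)^j(\beta_l/4k)^{j(j-1)/2}\ge(\beta_l/4k)^{k^2}.$$
Every point of $W$ is within $A^{-k}$ of a rescaled point of $V$. By maximality, $p(W^j)$ is covered by $\#\mathcal T_l$ boxes whose $i$-th side is $2(K+k^2)A^{-i}$. Comparing volumes and using (4) gives (ii). $\square$

A *selection* is a choice of one tuple from each $\mathcal T_l$. It contains at most $k\ell$ points, counted with repetition.

## 4 Polynomials with Small Coefficients: Root Clusters

Let $\mathcal P_n$ be the set of nonzero polynomials of degree less than $n$ with coefficients in $\{0,\pm1\}$. Their values describe the near-resonances among $n$ frequencies with ratio $w$. In this section $n$ is large and $w\in[\frac12,1-n^{-2}]$. Let $\nu_P(w,x)$ be the number of roots of $P$ in $|z-w|\le e^{-x}$, with multiplicity.

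**Lemma 4.1 (Every ratio).** *For $P\in\mathcal P_n$ and $3\ln n\le x\le n$, we have $\nu_P(w,x)\le(\ln n)^5\sqrt{n/x}$.*

*Proof.* The disc lies in $0<|z|<1$. Since $M(P)\le\sqrt n$, Dobrowolski's bound shows that at most $C(\ln n)^4$ irreducible factors of $P$, with multiplicity, have a root in it.

Suppose one such factor $F$ has $s$ roots there. As $\pm F$ is monic, the Vandermonde determinant of all its roots has modulus at least one. Replace the rows of these $s$ roots by divided differences of orders $0,\dots,s-1$. This extracts the product of their pairwise differences, and the row of order $i$ has entries of modulus at most $n^i$. Hadamard's inequality gives
$$1\le(2ne^{-x})^{s(s-1)/2}\,n^{n/2}M(F)^n\le e^{-xs(s-1)/4}n^n.$$
Hence $s\le1+2\sqrt{n\ln n/x}$. $\square$

The logarithms in this bound would destroy the constant margin we seek. For most $w$ they can be removed at the scales $x\asymp n$ that matter.

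**Lemma 4.2 (Most ratios).** *Put $x_0=n^{19/20}$. There is a Borel set $E_n$ with $|E_n|\le\exp(-n^{5/7})$ such that*
$$\nu_P(w,x)\le C(n/x)^{2/3}\qquad(w\notin E_n,\ P\in\mathcal P_n,\ x_0\le x\le n).$$

*Proof.* Call $w$ *regular at $X$* if $\nu_P(w,X)\le200(n/X)^{2/3}$ for all $P\in\mathcal P_n$. By Lemma 4.1, every $w$ is regular at $x_0$. For $X=2^ax_0\le n$, with $a\ge0$ an integer, put
$$k=\lfloor200(n/X)^{2/3}\rfloor,\qquad\ell=k^6,\qquad A=\lfloor e^{X/2\ell}\rfloor,\qquad\rho_0=e^{-5X/4}.$$
Then $200\le k\le200n^{1/30}$ and $\ln A\ge X/(3k^6)\ge cn^{3/4}$.

We show that the set $V_0$ of points regular at $X$ but not at $2X$ has measure at most $1/A$. The union of these $O(\ln n)$ sets then serves as $E_n$, since $\nu_P(w,x)$ decreases in $x$. Suppose instead that $|V_0|>1/A$. For $w\in V_0$, let $P_w$ be the first polynomial, in a fixed ordering, that violates regularity at $2X$. It has at least $k/2$ roots within $e^{-2X}$ of $w$, and at most $k$ within $e^{-X}$.

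*Step 1: at most scales, $P_w$ is close to a pure power.* Call a level $l<\ell$ *clean* if $P_w$ has no root at a distance from $w$ in $(\rho_lA^{-2k},\rho_lA^{2k})$. These ranges lie in $[e^{-2X},e^{-X}]$, and each root spoils at most $4k$ levels. So at least $\ell-4k^2\ge\ell/2$ levels are clean.

At a clean level, let $k_l\in[k/2,k]$ be the number of roots within $\rho_lA^{-2k}$ of $w$. At other levels put $k_l=0$. For $j=k_l>0$, divide $P_w$ by the monic polynomial formed from these $j$ nearest roots, and let $\gamma_j(w)$ be the value of the quotient at $w$. This real number depends only on $j$ and $w$, and $e^{-2n^2}\le|\gamma_j(w)|\le3^n$.

There are at most $(k+1)^\ell\le A$ patterns $(k_l)$. Fixing one $\gamma_j(w)$ to relative precision $A^{-2k}$ leaves at most $A^{3k}$ cases. Hence some $V\subset V_0$ has density at least $\beta=A^{-4k^2}$ in an interval of length $\rho_0$, has a common pattern, and satisfies $\gamma_j(w)=\gamma_j(1+O(A^{-2k}))$ with common numbers $\gamma_j$.

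Let $l$ be clean, $j=k_l$ and $|z-w|\le2\rho_l$. The near roots contribute the factor $(z-w)^j+O(k3^kA^{-2k}\rho_l^j)$ to $P_w(z)$. The remaining factor is $\gamma_j(1+O(nA^{-2k}))$. Since $A^k\ge Cn3^k$,
$$\big|P_w(z)/\gamma_j-(z-w)^j\big|\le\rho_{l+1}^j\qquad(w\in V,\ |z-w|\le2\rho_l). \tag{5}$$

*Step 2: different selections have different sums.* Apply Lemma 3.1 with $K=2k\ell(2^k+1)$. To each selection attach the polynomial $\sum_wP_w$, summed over its points. Suppose two selections have the same sum, and first differ at level $l$, in the tuples $\mathbf w$ and $\mathbf w'$. This level is clean; put $j=k_l$.

The earlier levels cancel. On $|z-v|\le\rho_{l+1}$, (5) bounds $|P_w/\gamma_j|$ by $(2^k+1)\rho_{l+1}^j$ for each point $w$ of a later level. Applying (5) also to the points of level $l$, we find on this disc
$$\Big|\sum_s(z-w_s)^j-\sum_s(z-w_s')^j\Big|\le K\rho_{l+1}^j.$$
The coefficient of $(z-v)^{j-i}$ on the left is $\pm\binom ji(p_i(\mathbf w)-p_i(\mathbf w'))$. Cauchy's estimate now contradicts Lemma 3.1(i).

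*Step 3: counting.* The sums have integer coefficients of modulus at most $k^7$. By Lemma 3.1(ii),
$$n\ln(2k^7+1)\ge\Big(\frac{k^8}{16}-4k^5\Big)\ln A-Ck^9\ge\frac{k^2X}{60}.$$
The left side is at most $8n\sqrt k$, so $k^{3/2}\le480\,n/X$. But the definition of $k$ gives $k^{3/2}\ge1000\,n/X$. $\square$

**Proposition 4.3 (Lower bound on small circles).** *There is an absolute $C_1$ such that, for $w\notin E_n$, $P\in\mathcal P_n$ and $x_0\le x\le n$,*
$$\max_{|z-w|=e^{-x}}|P(z)|\ge\exp\big(-C_1(1-w)n-C_1n^{2/3}x^{1/3}\big).$$

*Proof.* Let $\mathcal J(\rho)$ be the mean of $\ln|P|$ on $|z-w|=\rho$. By Jensen's formula, $\rho\mathcal J'(\rho)$ counts the roots within $\rho$ of $w$. Put $u=1-w$. We first prove
$$\mathcal J(n^{-3})\ge-C\big(un+\sqrt n(\ln n)^2\big). \tag{6}$$

Let $\sigma=\max(u,n^{-1/2})$ and $\Lambda=un+\sqrt n\ln n$. Write $P=z^aP_0$ with $|P_0(0)|=1$. On $|z|=1-\sigma$, the function $\ln(n/|P_0|)$ is nonnegative and has mean at most $\ln n$. The arc $|\arg z|\le\sigma$ therefore contains a point $z_0$ with
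$$\ln|P(z_0)|\ge-\pi\sigma^{-1}\ln n-2\sigma n\ge-C\Lambda,\qquad|z_0-w|\le2\sigma.$$
On $|z-w|\le8\sigma$, the superharmonic function $9\Lambda-\ln|P|$ is nonnegative. By the Poisson formula, its mean on $|z-w|=4\sigma$ is at most three times its value at $z_0$. So $\mathcal J(4\sigma)\ge-C\Lambda$. Since $\mathcal J(8\sigma)\le9\Lambda$, at most $C\Lambda$ roots lie within $4\sigma$ of $w$.

If $u\le n^{-1/2}$, this proves (6). Otherwise it gives $\mathcal J(u/2)\ge-C\Lambda$. The roots within $u/2$ of $w$ satisfy $0<|z|\le1-u/2$, so Jensen's formula for $P_0$ on the unit disc bounds their number by $2u^{-1}\ln n\le2\sqrt n\ln n$. Again (6) follows.

Finally, $\mathcal J(n^{-3})-\mathcal J(e^{-x})=\int_{3\ln n}^x\nu_P(w,y)\,dy$. By Lemmas 4.1 and 4.2, this is at most
$$2(\ln n)^5\sqrt{nx_0}+Cn^{2/3}x^{1/3}\le C'n^{2/3}x^{1/3}.\qquad\square$$

## 5 The Geometric Ladder: No Early Recurrence

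**Proposition 5.1 (One scale).** *There are absolute $\kappa,\eta>0$ with the following property. For all large $n$, and all $w\in[1-\kappa,1-n^{-2}]$ outside a set of measure at most $2\exp(-n^{5/7})$,*
$$\sum_{j<n}\|tw^j\|^2>\eta n\qquad\text{for every }t\in[e^{n/40},e^{n/10}]. \tag{7}$$

*Proof.* Fix an integer $k\ge10$ and $\kappa\le\frac12$ with $C_1(\kappa+k^{-1/3})\le1/50$. Put $\ell=k^5$ and $\eta=(1000k\ell)^{-2}$. For $T\in[e^{n/40},e^{n/10}]$, set
$$A=\lceil T^{1/\ell}\rceil,\qquad\rho_0=T^{-1/k},\qquad X_i=T\rho_0^i,\qquad\Omega=\prod_{i=0}^kX_i.$$
We show that the set of $w\notin E_n$ for which the inequality in (7) fails at some $t\in[T,2T]$ has measure at most $1/A$. This suffices, because $A\ge e^{cn}$ and fewer than $n$ values of $T$ cover the range.

Suppose not, and cut $[T,2T]$ into $A^k$ equal pieces. We obtain $T'\in[T,2T]$ and a set $V$, disjoint from $E_n$, of density at least $A^{-k-1}$ in an interval of length $\rho_0$. Each $w\in V$ has a point $t_w\in[T,2T]$ with
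$$|t_w-T'|\le TA^{-k},\qquad\sum_{j<n}\|t_ww^j\|^2\le\eta n.$$

*Step 1: many separated points.* Apply Lemma 3.1 with $K=7k\ell$, taking $k_l$ to be the largest $j\le k$ with $T\rho_{l+1}^j\ge1$. For $1\le i\le k$, exactly $\lfloor\ln X_i/(i\ln A)\rfloor$ levels have $k_l\ge i$. The logarithm of the number of selections is therefore at least
$$\sum_{i=1}^k\ln X_i-(k^2+k^3+k^4)\ln A-O(1)\ge\ln(\Omega/T^2).$$

To each selection attach the point $y\in\mathbb R^{k+1}$ with coordinates
$$y_i=\sum_wt_w(w-v)^i\qquad(0\le i\le k).$$
Then $|y_i|\le2k\ell X_i$. Suppose two selections first differ at level $l$, and take $i\le k_l$ from Lemma 3.1(i). Replacing $t_w$ by $T'$ at this level changes $y_i-y_i'$ by at most $2kT\rho_{l+1}^i$. The later levels contribute at most $4k\ell T\rho_{l+1}^i$. Hence
$$|y_i-y_i'|\ge(K-2k-4k\ell)T\rho_{l+1}^i\ge1.$$

*Step 2: a Riesz product is large at these points.* Define
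$$\phi_j(y)=\sum_{i=0}^k\binom jiv^{j-i}y_i,\qquad G(y)=\prod_{j<n}\Big(1+\tfrac12\cos2\pi\phi_j(y)\Big).$$
At the point attached to a selection, Taylor's theorem gives
$$\phi_j(y)=\sum_wt_ww^j+O(Tn^{k+1}\rho_0^{k+1})=\sum_wt_ww^j+o(1),$$
uniformly in $j<n$. The error remains $o(1)$ on the cube of side $n^{-k-1}$ centred there. On this cube the triangle inequality yields
$$\Big(\sum_j\|\phi_j\|^2\Big)^{1/2}\le(10^{-3}+o(1))\sqrt n.$$
Since $1+\frac12\cos2\pi\phi\ge\frac32e^{-20\|\phi\|^2}$, we have $G\ge1.4^n$ on at least $\Omega/T^2$ disjoint cubes.

*Step 3: its average is one.* Expanding the product,
$$G(y)=1+\sum_{P\in\mathcal P_n}4^{-s(P)}e\Big(\sum_{i=0}^ky_i\tau_i(P)\Big),\qquad\tau_i(P)=\frac{P^{(i)}(v)}{i!},$$
where $s(P)$ is the number of nonzero coefficients.

Every $P\in\mathcal P_n$ has $|\tau_i(P)|>1/X_i$ for some $i\le k$. Otherwise, on $|z-v|=\rho_0$ we would have
$$|P(z)|\le\frac{k+1}T+\sum_{i>k}n^{i+1}\rho_0^i\le(k+2)e^{-n/40}.$$
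But $v\notin E_n$, so Proposition 4.3 with $x=(\ln T)/k$ gives a point of this circle where $|P|\ge e^{-n/50}$.

Fix an integrable $\psi_0\ge0$ that is at least one on $[-3k\ell,3k\ell]$ and has Fourier transform supported in $[-1,1]$. A scaled Fejér kernel will do. Put $\psi(y)=\prod_i\psi_0(y_i/X_i)$. All terms indexed by $\mathcal P_n$ integrate to zero against $\psi$, so
$$\Omega T^{-2}\,n^{-(k+1)^2}\,1.4^n\le\int G\psi=\int\psi=O(\Omega).$$
This is impossible for large $n$, since $T^2\le e^{n/5}<1.3^n$. $\square$

Passing to subprogressions makes this estimate available at every offset.

**Theorem 5.2 (No early recurrence).** *There is a set $\mathcal G\subset[C,\infty)$, with $|[X,\infty)\setminus\mathcal G|\le1/X$ for all $X\ge C$, such that for $\Phi\in\mathcal G$,*
$$\frac1N\sum_{j<N}\|\xi e^{j/\Phi}\|^2\ge c\qquad\text{whenever }\xi\ge\tfrac1{10}\text{ and }N\ge\max\{\Phi/2,\ 120\ln\xi\}.$$

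*Proof.* Let $\Phi_0$ be a large power of two, and consider $\Phi\in[\Phi_0,2\Phi_0)$. For each integer $n\ge(\ln\Phi_0)^{10/7}$ put
$$a_n=\max\{1,\lfloor\Phi_0/4n\rfloor\},\qquad w_n=e^{-a_n/\Phi}.$$
Then $1/(16n)\le a_n/\Phi\le\max\{1/\Phi_0,1/(4n)\}$. So $w_n\in[1-\kappa,1-n^{-2}]$ and $dw_n/d\Phi\ge c/(n\Phi_0)$. Remove every $\Phi$ for which some $w_n$ is exceptional in Proposition 5.1. The removed measure is at most
$$\sum_{n\ge(\ln\Phi_0)^{10/7}}Cn\Phi_0\exp(-n^{5/7})\le\Phi_0^{-2}.$$
Let $\mathcal G$ be the union of what remains, over all large $\Phi_0$.

Fix $\Phi\in\mathcal G$. We claim that every $\zeta\ge1/10$ begins a block $(\zeta e^{j/\Phi})_{0\le j<M}$, with $1\le M\le\max\{\Phi/4,30\ln\zeta\}$, on which $\|\cdot\|^2$ has mean at least $c$. There are three cases.

*Large $\zeta$.* If $\ln\zeta\ge(\ln\Phi_0)^{10/7}$, take $n=\lceil20\ln\zeta\rceil$ and $M=a_nn$. The block splits into $a_n$ progressions $(tw_n^j)_{j<n}$, each with $e^{n/40}\le\zeta\le t\le\zeta e^{M/\Phi}\le e^{n/10}$. Apply (7) to each.

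*Intermediate $\zeta$.* If $\zeta\ge\sqrt\Phi$ and $\ln\zeta<(\ln\Phi_0)^{10/7}$, take $M=\lfloor\Phi/4\rfloor$ and $h(x)=\zeta e^{(x-M)/\Phi}$. Then $\sum_{M\le x<2M}e(h(x))=o(M)$ as $\Phi\to\infty$. For $\zeta\ge M^4$ this is (3) with $\alpha=5$. For smaller $\zeta$ it follows from the van der Corput derivative tests [10, Chapter 8], since $h^{(j)}\asymp_j\zeta M^{-j}$. Now use $1-\cos2\pi x\le2\pi^2\|x\|^2$.

*Small $\zeta$.* If $1/10\le\zeta<\sqrt\Phi$, take the same $M$. The block lies in an interval of length $0.3\zeta$ and has gaps at least $\zeta/\Phi$. The number of its points within $1/400$ of an integer is at most $(0.3\zeta+2)(1+\Phi/(200\zeta))\le M/2$. This proves the claim.

Starting from $\xi$, lay such blocks end to end. A block that starts among the first $N$ terms has length at most $\max\{\Phi/4,\ 30\ln\xi+30N/\Phi\}\le N/2$. The complete blocks therefore cover at least half of those terms. $\square$

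Both conditions on $N$ have the right order. Taking $\xi=1$ shows that $N\ge c\Phi$ is necessary. Dirichlet's theorem gives $1\le\xi\le(2/\epsilon)^N$ with all $N$ terms within $\epsilon$ of integers, so $N\ge c\ln\xi$ is necessary as well.

## 6 The Positional Resolution Law

A band of the $N$ fastest frequencies has spread out when $\ln\Delta\approx N/\Phi$. By Theorem 5.2 it stays spread until $\ln\Delta\approx N$. Each band thus covers a range of $\ln\Delta$ whose endpoints differ by a factor of order $\Phi$, and we average enough bands to cover the window.

**Proposition 6.1 (Construction).** *If $\Phi\in\mathcal G$ and $L\le e^{d/240}$, then $\Gamma\ge c\ln\Phi/\ln(\Phi B)$. This is achieved by a convex combination of the functions $\cos\theta_j\Delta$.*

*Proof.* Put $r=1+\lfloor2\ln B/\ln\Phi\rfloor$ and $y_i=\Phi^{(i-1)/2}\ln(2\Delta_0)$, so that $y_{r+1}\ge\ln(2L)$. Define
$$N_i=\min\{m,\lceil\Phi y_i\rceil\},\qquad f_i(\Delta)=\frac1{N_i}\sum_{j<N_i}\cos\theta_j\Delta,\qquad f=\frac1r\sum_{i=1}^rf_i.$$
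Since $b\ge2$, every $N_i$ is at least $\Phi\ln2$.

Given $\Delta\in[\Delta_0,L]$, choose $i\le r$ with $y_i\le\ln(2\Delta)\le y_{i+1}$, and put $\xi=\Delta\theta_{N_i-1}/\pi$. Then $\xi\ge1/(2\pi)$. As $\Phi$ is large, we also have $120\ln\xi\le\min\{m,\Phi y_i\}\le N_i$. Theorem 5.2 and the inequality $|\cos x|\le1-2\|x/\pi\|^2$ give $|f_i(\Delta)|\le1-c$. Hence $|f(\Delta)|\le1-c/r$, while $f(0)=1$. $\square$

The converse shows that this splitting cannot be avoided. We find $r$ offsets on which every logit is nearly additive, so that the drops from $f(0)$ at these offsets accumulate at their sum.

**Proposition 6.2 (Obstruction at every base).** *There is an absolute $C_2$ such that, if $\Phi\ge2$, $r\ge2$ is an integer, $L\ge d^{100}$ and*
$$\ln L\ge(C_2\Phi\ln\Phi)^{r-1}\ln(\Phi\Delta_0), \tag{8}$$
*then $\varrho\le(r+2)/(r-1)$.*

*Proof.* By taking $C_2$ large, we may assume that $L$ is large, $\Phi\le\ln L$ and $\Delta_0\le L^{1/16}$. Let $f$ be as in (1), with $|f|\le1$ on $[\Delta_0,L]$.

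*Step 1: individual coefficients.* Suppose $\theta_j\ge L^{-1/4}$. Every other $\omega\in\{\pm\theta_i\}$ satisfies $|\omega-\theta_j|\ge\theta_j/(2\Phi)$. Let $\mu$ be the convolution of the measures $\frac12(\delta_0+\delta_{\pi/|\omega-\theta_j|})$ over these $\omega$. It is a probability measure supported in $[0,L/2]$, and
$$\int f(L/2+s)e^{-\mathrm i\theta_js}\,d\mu(s)=\tfrac12c_je^{\mathrm i\theta_jL/2}.$$
Thus $|c_j|\le2$.

Let $g$ be the sum of the terms with $\theta_j<L^{-1/4}$. Then $|g|\le1+d$ on $[\Delta_0,L]$. On $[0,L]$ we have $\|g\|_\infty\le1+d+\Delta_0\|g'\|_\infty$, and (2) gives $\|g'\|_\infty\le CdL^{-1/4}\|g\|_\infty$. Consequently
$$\|g\|_\infty\le4d,\qquad\|g'\|_\infty\le L^{-1/5}. \tag{9}$$

*Step 2: the sum of the fast coefficients.* Put $M=\lceil100\Phi\ln(2\Phi)\rceil$ and $\mathcal I=\{j<m:\theta_j\ge L^{-1/8}\}$. For a residue class $\mathcal C$ modulo $M$ in $\mathcal I$, form
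$$\Pi(s)=\prod_{j\in\mathcal C}\big(1+\cos(\theta_js+\arg c_j)\big).$$
Consecutive frequencies in $\mathcal C$ have ratio at least $(2\Phi)^{100}$. So the absolute values of the Fourier coefficients of $\Pi$ sum to $2^{\#\mathcal C}\le2L^{1/1000}$. For the same reason, each frequency $\omega$ of $\Pi-1$ has $|\omega|\ge L^{-1/8}/2$. It also lies at distance at least $L^{-1/8}/(4\Phi)$ from every $\pm\theta_i$, except when it comes from the single factor with index $i$ and equals $\pm\theta_i$.

Write $\langle\cdot\rangle$ for the average over $[L/2,L]$. Integrate the nonresonant exponentials directly, and the products with $g$ by parts using (9). As $L\to\infty$ this gives
$$\langle\Pi\rangle=1+o(1),\qquad\langle f(\Pi-1)\rangle=\tfrac12\sum_{j\in\mathcal C}|c_j|+o(1),$$
the errors being $O\big(L^{1/1000}(d\Phi L^{-7/8}+L^{1/8-1/5})\big)$. Since $\Pi\ge0$ and $|f|\le1$, it follows that $\sum_{\mathcal C}|c_j|\le5$. Hence
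$$\sum_{j\in\mathcal I}|c_j|\le5M. \tag{10}$$

*Step 3: nested near-periods.* Put $\epsilon=1/(80M)$, $t_1=T_1=\Delta_0$ and $J_0=0$. Define recursively
$$J_i=\lceil\Phi\ln(T_i/\epsilon)\rceil,\qquad T_{i+1}=\Delta_0(22/\epsilon)^{J_i}.$$
Both sequences at least double at each step. Extend $\theta_j=e^{-j/\Phi}$ to all $j\ge0$. For each $j<J_i$, cut the $j$-th circle into $\lceil2\pi J_i/(\epsilon(j+1))\rceil$ equal arcs. This makes at most $(8/\epsilon)^{J_i}J_i^{J_i}/J_i!\le(22/\epsilon)^{J_i}$ boxes. The pigeonhole principle, applied to the multiples of $\Delta_0$, gives $t_{i+1}\in[\Delta_0,T_{i+1}]$ with
$$|e^{\mathrm i\theta_jt_{i+1}}-1|\le\epsilon(j+1)/J_i\qquad(j<J_i). \tag{11}$$
We have $\ln(T_1/\epsilon)\le C\ln(\Phi\Delta_0)$ and $\ln(T_{i+1}/\epsilon)\le C\Phi\ln\Phi\cdot\ln(T_i/\epsilon)$. So (8) ensures $t_1+\dots+t_r\le L^{1/16}$.

*Step 4: additivity.* Consider the functional
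$$\mathcal Lh=h(t_1+\dots+t_r)-h(0)-\sum_{i=1}^r\big(h(t_i)-h(0)\big).$$
Fix $j$, write $z_a=e^{\mathrm i\theta_jt_a}$, and let $i\le r$ be the largest index with $J_{i-1}\le j$. For $a>i$, (11) gives $|z_a-1|\le\epsilon J_i/J_{a-1}$. For $a<i$, we have $|z_a-1|\le\theta_jT_a\le\epsilon T_a/T_{i-1}$. Thus $\sum_{a\ne i}|z_a-1|\le4\epsilon$, and so $|\mathcal L(e^{\mathrm i\theta_j\cdot})|\le8\epsilon$.

By (10), the terms in $\mathcal I$ contribute at most $1/2$ to $|\mathcal Lf|$. By Step 1, the rest of $f$ has derivative at most $dL^{-1/8}+L^{-1/5}\le L^{-1/10}$. It therefore contributes at most $2L^{1/16-1/10}\le1/2$. All the $t_i$ and their sum lie in $[\Delta_0,L]$, so
$$(r-1)f(0)=\mathcal Lf-f(t_1+\dots+t_r)+\sum_if(t_i)\le r+2.\qquad\square$$

**Theorem 6.3 (Resolution law).** *Let $b\ge2$, $\Phi=d/(2\ln b)\in\mathcal G$, $1\le\Delta_0<L$ and $d^{100}\le L\le e^{d/240}$. Then*
$$c\,\frac{\ln\Phi}{\ln\Phi+\ln B}\ \le\ 1-\frac1\varrho\ \le\ C\,\frac{\ln\Phi}{\ln\Phi+\ln B}.$$
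*The upper bound holds for all $\Phi\ge2$ and all $L\ge d^{100}$.*

*Proof.* The lower bound is Proposition 6.1. For the upper bound, note that $\ln(\Phi\Delta_0)\le3\ln\Phi\,\ln(2\Delta_0)$. So there is an absolute $C_3$ such that $B\ge\Phi^{C_3r}$ implies (8). Take $r=\lfloor\ln B/(C_3\ln\Phi)\rfloor$. If $r\ge2$, Proposition 6.2 gives $\Gamma\le3/(r+2)$. If $r\le1$, the same inequality is trivial. $\square$

**Remark 6.4 (The conjectured scaling fails).** Fix $\Phi\in\mathcal G$, let $R\to\infty$, and take $d=2\lceil240\ln R\rceil$. For this one head, the windows $[1,R]$ and $[R,R^2]$ have the same ratio $L/\Delta_0$. On the first, $\ln\varrho\asymp\ln\Phi/\ln\ln R\to0$. On the second, $\ln\varrho\ge c$. This disproves [9, Conjecture 5.6]. The theorem does confirm, up to constants in the contrast, the claim of [9] that $b$ and $d$ act only through $\Phi$.

## 7 Design Consequences

**A fixed base is enough.** Taking $\Delta_0=1$ asks the head to separate one token from all the others.

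**Corollary 7.1 (Exponential context).** *There is an absolute $c>0$ such that, for almost every $b\ge2$ and all sufficiently large even $d$, the contrast on $[1,e^{d/240}]$ is at least $c$.*

*Proof.* Put $s=1/\ln b$. For fixed $s_0>0$ and large $m$, the set of $s\ge s_0$ with $ms\notin\mathcal G$ has measure at most $1/(m^2s_0)$. By Borel–Cantelli, almost every $b$ has $\Phi\in\mathcal G$ for all large $m$. Also $B\le d\le\Phi^2$ for large $d$. Apply Proposition 6.1. $\square$

The logit constructed there is realised with query and key equal to one unit vector. After multiplication by $C\ln(L/\delta)$, its softmax over the offsets $0,\dots,L$ puts mass at least $1-\delta$ on offset zero.

**No schedule has a longer horizon.** The exponential order is the limit for all rotary heads.

**Proposition 7.2.** *For arbitrary real frequencies $\theta_0,\dots,\theta_{m-1}$ and every integer $K\ge1$, if $L/\Delta_0\ge(13K)^{2d}$ then $\varrho\le(13K)^{1/K}$.*

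*Proof.* Let $|f|\le1$ on $[\Delta_0,L]$. The power $f^{Kd}$ has at most $n=\binom{(K+1)d}{d}$ frequencies, and $5n^2\le(13K)^{2d}$. Put $S=\sup_{[0,L]}|f|^{2Kd}$. By (2),
$$S\le\tfrac52n^2(1+S\Delta_0/L)\le\tfrac52n^2+S/2.$$
Hence $S\le(13K)^{2d}$. $\square$

**The cost of raising the base.** Take $b=L$ and $\Delta_0=1$. At fixed $\Phi\in\mathcal G$, Theorem 6.3 shows that the contrast decays exactly like $1/\ln\ln L$. For $\Phi\ge2$ and large $L$, keeping contrast $\Gamma$ requires $d\ge(\ln L)^{1+c\Gamma}$. A typical fixed base keeps constant contrast with $d=O(\ln L)$.

**Beyond geometric schedules.** Take $\Delta_0=8$, as in the computations of [9], with $\Phi\ge2$ and $L\ge d^{100}$. By Proposition 6.2 with $r=2$, the geometric ladder can have $\varrho>4$ only if
$$d\ge c\,\frac{\ln b\,\ln L}{(\ln\ln L)^2}.$$
Now draw the frequencies independently and uniformly from $[0,1]$. Then $f=\frac1m\sum_j\cos\theta_j\Delta$ has mean $\sin\Delta/\Delta$ and is 1-Lipschitz. Hoeffding's inequality on a grid of mesh $1/m$ shows that, with probability at least $1/2$,
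$$\sup_{[8,L]}|f|\le\frac18+\frac1m+\sqrt{\frac{2\ln(8mL)}m}.$$
So $\varrho\ge5$ once $d\ge C\ln L$. When $b\ge L$, a non-geometric schedule therefore saves a factor of at least $(\ln L)^{1-o(1)}$ in head dimension.

## 8 Related Work

**RoPE and context length.** The parameter $\Phi$ and the selectivity problem are due to Herter [9], whose paper is the closest to this one. Men et al. [14] and Liu [12] derive lower bounds on the base from criteria other than selectivity. Wu, Du and Peng [19] allow general coefficients and study the tension between preserving token preferences and separating adjacent positions. Du et al. [5] use the pigeonhole principle to find a near-period of a rotary logit, as we do at each stage of Proposition 6.2. Zhang [20] bounds the growth of sparse Fourier sums outside an interval, which concerns the short windows excluded from Theorem 6.3.

**Powers modulo one.** The classical estimate that holds for most ratios and every multiplier is that of Erdős [7] and Kahane [11]. Applied to subprogressions with ratio bounded away from one, it needs the progression to grow by a power of $\xi$, that is, $N\gtrsim\Phi\ln\xi$. With $N\asymp\Phi$ terms, Vinogradov's estimate covers every ratio, but only for $\ln\xi\lesssim(\ln\Phi)^{3/2}$. Theorem 5.2 reaches $\ln\xi\asymp N$ for most ratios. Its conclusion is a fixed saving, whereas Vinogradov's gives full cancellation.

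**Borrowed ideas.** Lemma 3.1 is a real-variable form of the iteration of Vinogradov, Linnik and Karatsuba for the mean value theorem [10]. It replaces, with explicit dependence on the dimension, an appeal to decoupling [3] or to restricted projections [8]. Freezing the amplitudes follows Pramanik and Seeger [15]. Adding exceptional polynomials recalls Sprindžuk's method for fixed degree [17]. Lemma 4.1 is Mahler's discriminant argument [13], and (6) is in the spirit of Borwein and Erdélyi [2]. Inequality (10) is Sidon's Riesz-product argument. Taking powers in Proposition 7.2 follows Alon [1].

## 9 Limitations

The theorems are asymptotic and the thresholds in our proofs are very large. They certify no particular configuration, such as $b=10^4$ and $d=128$.

The exceptional set in Theorem 5.2 is tied to a real arithmetic obstruction. A Salem number $\lambda$ has multipliers $\xi\ge1$ with $\sup_j\|\xi\lambda^j\|$ arbitrarily small (see [16]). A version for every large $\Phi$ would therefore show that Salem numbers do not accumulate at 1, which is a case of Lehmer's problem.

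We determine the order of $1-1/\varrho$. This does not determine the size of $\varrho$ when $\varrho$ is large. Finally, selectivity measures what one head can express about position. It does not measure the stability of content matching across distances, which may still favour a large base.
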